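# Sequential Empirical Process of Independence with Predictable Events

Claude

*Autonomous unpublished manuscript*

*We study the empirical process of independence when each event may be chosen from the past but remains independent of the current observation. For countable, uniformly bounded classes of functions under a bracketing condition, we find the exact limit of the worst-case probability that the standardized process crosses a high level. It depends on the class only through a Gaussian tail. We also obtain an integral test for the upper functions in the worst case, for each rate of convergence of the frequency of the events.*

*Keywords: sequential empirical processes, predictable events, metric entropy, Darling–Erdős theorem, integral test.*

## 1. Introduction and preliminaries

Suppose that in the $k$-th of a series of trials one records a random element $X_k$ of a measurable space $(\mathfrak X,\mathcal B)$, with law $\mathbb Q$, and the indicator $\delta_k$ of an event $A_k$. The hypothesis $\mathcal H$ says that $X_k$ and $A_k$ are independent for every $k$. To test it, Abdushukurov and Kakadjanova [1, 2] use the process
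$$\Delta_nf=\frac1{\sqrt{\nu_n}}\sum_{k=1}^n(\delta_k-p_n)f(X_k),\quad f\in\mathcal F,\qquad p_n=\frac1n\sum_{k=1}^n\delta_k,\quad \nu_n=np_n(1-p_n),$$
where we put $\Delta_n=0$ if $\nu_n=0$. Under $\mathcal H$ the sequential process of [2] with horizon $N$ equals $(\nu_n/\nu_N)^{1/2}\Delta_n$ at time $n/N$.

In [1, 2] the pairs $(X_k,A_k)$ are independent. The hypothesis does not require this, and in a sequential experiment $A_k$ may be decided by the earlier trials. We ask how large $\Delta_n$ can then be made while $\mathcal H$ remains true.

**Definition 1.1.** *The sequence $\{(X_k,A_k)\}$ is a predictable design if there is a filtration $(\mathcal A_n)_{n\ge0}$ such that $X_n$ and $\delta_{n+1}$ are $\mathcal A_n$-measurable, while $X_{n+1}$ has law $\mathbb Q$ and is independent of $\mathcal A_n$.*

Every predictable design satisfies $\mathcal H$, and independent pairs satisfying $\mathcal H$ form such a design. A design may depend on $\mathbb Q$ and $\mathcal F$.

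Throughout, $\mathcal F$ is countable and uniformly bounded, it is scaled so that $\sup_f\operatorname{Var}f(X_1)=1$, and
$$J_{[\,]}(\delta)=\int_0^\delta\big(1+\log N_{[\,]}(\varepsilon,\mathcal F,\mathcal L_2(\mathbb Q))\big)^{1/2}d\varepsilon=o\big(|\log\delta|^{-1/2}\big),\quad\delta\downarrow0.\tag1$$
This slightly strengthens the entropy condition $J_{[\,]}(1)<\infty$ of [2]. Let $\|\cdot\|$ be the supremum norm over $\mathcal F$, let $G$ be the $\mathbb Q$-Brownian bridge, and put $\Psi(x)=P(\|G\|>x)$.

Under these assumptions we prove that, if $x_N\to\infty$ and $x_N^3\Psi(x_N)\log N\to\lambda$, then
$$\sup_{\text{designs}}P\Big(\max_{n\le N}\|\Delta_n\|>x_N\Big)\to1-\exp\big(-\sqrt{\pi/8}\,\lambda\big).\tag2$$
We also prove that a nondecreasing $\varphi\to\infty$ is an upper function for all designs with $\nu_n\to\infty$ if and only if $\int^\infty\varphi^3\Psi(\varphi)\,dt/t<\infty$. For designs with $p_n-p=O((\log\log n)^{-1/2})$, where $0<p<1$, the cube is replaced by a square. Both statements are in Section 5.

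For one sample, results of this kind go back to Erdős [3] and to Darling and Erdős [4]. Chung [5] found the integral test for the Kolmogorov statistic, and Kuelbs [6] treated Brownian motion in Banach spaces. For two normal samples, Robbins and Siegmund [7] showed that translation invariant allocation preserves the Brownian structure of the difference of means. Graf and Bauer [8] computed the worst effect of one interim change of allocation. The closest results for arbitrary allocation are the time-uniform inequalities of Kaufmann and Koolen [9], Howard and Ramdas [10], and Manole and Ramdas [11]. These give boundaries of iterated logarithm order, but neither an integral test nor a limit law.

Our upper bound adapts the method of mixtures [12] to a supremum over $\mathcal F$. The lower bound combines Pickands' method [13] with the tracking of an estimated allocation, a device used for another purpose in [14].

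Replacing $\mathcal F$ by $\{\pm(f-\mathbb Qf)\}$, we assume that it is centred and symmetric. Let $\xi_1,\xi_2,\dots$ be the successive observations with $\delta_k=1$, and let $\xi_1',\xi_2',\dots$ be those with $\delta_k=0$. A finite list is continued by fresh observations. By Doob's optional skipping theorem (see [15]) all these elements are independent with law $\mathbb Q$. The same holds for the unused ones, conditionally on $\mathcal A_\tau$, at any stopping time $\tau$. Put
$$S_mf=\sum_{i\le m}f(\xi_i),\qquad S_k'f=\sum_{i\le k}f(\xi_i'),\qquad m_n=np_n,\qquad k_n=n-m_n.$$
Then
$$\Delta_n=\sqrt{\nu_n}\,\big(S_{m_n}/m_n-S'_{k_n}/k_n\big),\qquad \nu_n=m_nk_n/n.$$
Conversely, reading two independent lists, and choosing the next list from the entries already read, defines a predictable design. We write $[u]$ for the integer part. Constants $c,C$ may depend on $\mathcal F$, $\mathbb Q$ and fixed parameters, but never on the design.

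## 2. Gaussian tails and strong approximation

We use the bounded difference, Gaussian concentration and Talagrand inequalities in their standard forms [16]. By (1), $E\|S_n\|\le C\sqrt n$. The bounded difference inequality gives $E\exp(u\|S_n\|/\sqrt n)\le e^{C(u+u^2)}$ for $u\ge0$. Doob's inequality and a dyadic decomposition then yield
$$P\Big(\max_{m\le n}\|S_m\|>u\sqrt n\Big)+P\Big(\sup_{m\ge n}\frac{\|S_m\|}m>\frac u{\sqrt n}\Big)\le Ce^{-cu^2}.\tag3$$

The first lemma combines known facts due to Talagrand [17] and Ehrhard [18].

**Lemma 2.1.** *Let $R(x)=\log\Psi(x)+x^2/2$.*

*(a) For every $\eta>0$ there is $C_\eta$ such that, for all $\mathcal G\subset\mathcal F$ and $v\ge0$,*
$$E\exp\big(v\sup\nolimits_{\mathcal G}Gf\big)\le C_\eta\exp\big(\tfrac12v^2\sup\nolimits_{\mathcal G}\mathbb Qf^2+\eta v\big).$$

*(b) $R$ is locally Lipschitz for large $x$, and $R'(x)\to0$ as $x\to\infty$.*

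*(c) $Ee^{v\|G\|}\sim\sqrt{2\pi}\,v\,e^{v^2/2+R(v)}$ as $v\to\infty$.*

*Proof.* Split $\mathcal F$ into finitely many parts, on each of which the expected oscillation of $G$ is at most $\eta$. Gaussian concentration on each part gives (a).

Hence $1-\Phi(x)\le\Psi(x)\le C_\eta e^{-x^2/2+\eta x}$, where $\Phi$ is the normal distribution function. So $g=\Phi^{-1}(1-\Psi)$ satisfies $g(x)-x\to0$. By Ehrhard's inequality $g$ is concave, and therefore $g'(x)=1+o(1/x)$. Thus $-\Psi'/\Psi=g'\cdot(g+O(1/g))=x+o(1)$, which is (b).

Finally,
$$Ee^{v\|G\|}=1+ve^{v^2/2}\int_0^\infty e^{-(y-v)^2/2+R(y)}dy,$$
and (c) follows from (b) by dominated convergence. □

By (b), $\log\Psi(x)\sim-x^2/2$, and $x^3\Psi(x)$ is eventually decreasing. Also $\Psi(x-u/x)\sim e^u\Psi(x)$ for fixed $u$. For large $x$,
$$\Psi(x-u/x)\le e^{2u}\Psi(x)\quad(0\le u\le x^2/2),\qquad\Psi(x+u)\le e^{-xu/2}\Psi(x)\quad(u\ge0).\tag4$$

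The next lemma is proved by the usual scheme, as in [19].

**Lemma 2.2.** *The sequence $(\xi_i)$ can be constructed together with a Brownian motion $W$ in $l^\infty(\mathcal F)$, $W(1)\overset d=G$, so that for all $\eta,\lambda>0$ and all sufficiently large $n$*
$$P\Big(\sup_{u\le n}\|S_{[u]}-W(u)\|>\eta\sqrt{n/\log\log n}\Big)\le(\log n)^{-\lambda}.\tag5$$
*In particular, $\|S_{[u]}-W(u)\|=o(\sqrt{u/\log\log u})$ a.s.*

*Proof.* First fix $n$ and put $\delta=(\log n)^{-1/3}$. By (1), $\mathcal F$ has a $\delta$-net $\mathcal F_0$ in $\mathcal L_2(\mathbb Q)$ with $\log|\mathcal F_0|\le(\log n)^{2/3}$. Let $\mathcal F'$ consist of the differences between the functions of $\mathcal F$ and their nearest net points. The bracketing maximal inequality [20, Lemma 3.4.2] and Dudley's bound give
$$n^{-1/2}E\|S_n\|_{\mathcal F'}+E\|G\|_{\mathcal F'}\le CJ_{[\,]}(\delta)+Cn^{-1/2}\delta^{-2}=o\big((\log\log n)^{-1/2}\big).$$
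Put $y=(\log\log n)^2$. By Talagrand's inequality and Gaussian concentration, outside probability $Ce^{-y}$ both $\|S_n\|_{\mathcal F'}$ and $\|W(n)\|_{\mathcal F'}$ are at most a constant times their means plus $C(\delta\sqrt{ny}+y)$. This is $o(\sqrt{n/\log\log n})$. Ottaviani's inequality extends the bound to all times up to $n$.

Divide $[0,n]$ into $[\log n]$ nearly equal intervals with integer endpoints. By (3) and its Gaussian analogue, the oscillations of both processes on these intervals obey a bound of the form (5).

It remains to couple the values on $\mathcal F_0$ at the division points. They form a vector of dimension $d=n^{o(1)}$, which is a sum of $n$ independent centred vectors of length at most $C\sqrt d$. Yurinskii's theorem [21, Chapter 10] couples such a sum with the Gaussian vector of the same covariance to within $3a$, outside probability $CB(1+|\log B|/d)$. Here $B$ is $da^{-3}$ times the sum of the third absolute moments. For $a=n^{2/5}$ this probability is at most $n^{-1/5+o(1)}$. We extend the Gaussian vector to $W$ by its conditional law and obtain (5) for this $n$.

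Now use these couplings independently on the blocks $(2^i,2^{i+1}]$. The errors on the $O(\log n)$ blocks between $n^{1/3}$ and $n$ add up geometrically, and the earlier blocks are negligible. Since $\eta$ and $\lambda$ are arbitrary, (5) holds for all large $n$. The last assertion follows from the Borel–Cantelli lemma along $n=2^i$. □

We denote by $W'$ the independent Brownian motion constructed in the same way for $(\xi_i')$.

**Lemma 2.3.** *Fix $a,K>0$. Let $x\to\infty$ and $x^2\le a\log\log\min(m,k)$. Let $\theta_1,\theta_0\ge0$ be such that $v^2=\theta_1^2m+\theta_0^2k$ satisfies $|v^2-x^2|\le Kx$. Then, uniformly,*
$$e^{-v^2/2}E\sup_f\exp\big\{\theta_1S_mf-\theta_0S_k'f+Kx(1-\mathbb Qf^2)\big\}\le(1+o(1))\sqrt{2\pi}\,x\Psi(x)e^{x^2/2}.$$

*Proof.* The right-hand side is bounded away from zero. By Lemma 2.2, $\theta_1S_m-\theta_0S_k'$ is within $o(1)$ of a copy of $vG$ outside probability $e^{-\lambda x^2}$, for any $\lambda$. By the Cauchy–Schwarz inequality the exceptional event contributes at most $e^{Cx^2-\lambda x^2/2}$. So we may replace the sum by $vG$.

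Let $\mathcal G_j=\{f:j\eta\le x(1-\mathbb Qf^2)<(j+1)\eta\}$. The class $\mathcal G_0$ contributes at most $e^{K\eta}Ee^{v\|G\|}$ to the expectation. By Lemma 2.1(a), with $\eta/4$ in place of $\eta$, the other classes contribute at most
$$C\sum_{j\ge1}\exp\Big(\frac{v^2}2-\frac{j\eta v^2}{2x}+\frac{\eta v}4+K(j+1)\eta\Big)=o(e^{v^2/2}).$$
Since $|v-x|\le K$, we have $R(v)-R(x)\to0$. Apply Lemma 2.1(c) and let $\eta\to0$. □

## 3. Sequential upper bound

Put
$$\kappa(q',q'')=\frac1{2\sqrt{2\pi}}\int_{(q',q'')\cap(0,1)}\frac{dq}{\sqrt{q(1-q)}},\qquad\kappa=\kappa(0,1)=\sqrt{\pi/8}.$$

**Theorem 3.1.** *For $a,\varepsilon>0$ there are $h\ge1$, $C$ and $x_0$ with the following property. Let $x\ge x_0$, $x^2\le a\log\log t$ and $L=\log(t'/t)\ge1$. Call $n$ a crossing if $t\le\nu_n\le t'$ and $\|\Delta_n\|>x$. Call the crossing regular if also $x^2p_n(1-p_n)\ge h$. Then for every predictable design and all $q'\le q''$*
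$$P(\text{there is a regular crossing with }q'\le p_n\le q'')\le(1+\varepsilon)\,\kappa\Big(q'-\frac Cx,q''+\frac Cx\Big)Lx^3\Psi(x),\tag6$$
$$P(\text{there is a crossing that is not regular})\le CLx^2\Psi(x).\tag7$$
*If $n_0\le t/x^4$, then (6) also holds conditionally on $\mathcal A_{n_0}$ on the event $\|S_{m_{n_0}}\|+\|S'_{k_{n_0}}\|\le\sqrt t/x^2$.*

*Proof.* Let $\tau$ be the first crossing of the kind counted in (6). Write $m,k,p,\nu$ for the values at $\tau$, and let $f$ be the first function in $\mathcal F$ with $\Delta_\tau f>x$. For $\theta=(\theta_1,\theta_0)$ put
$$\ell(\theta)=\theta_1S_mf-\theta_0S_k'f-\tfrac12(\theta_1^2m+\theta_0^2k).$$
At $\theta^*=x\nu^{-1/2}(1-p,p)$ we have $\ell(\theta^*)=x\Delta_\tau f-x^2/2\ge x^2/2$.

Let $u=(\sqrt m(\theta_1-\theta_1^*),\sqrt k(\theta_0-\theta_0^*))$ and $\mathcal E=\{\theta:|u|\le K\}$. The function $\ell(\theta)-\ell(\theta^*)+|u|^2/2$ is linear in $u$. By the symmetry $u\mapsto-u$,
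$$\sqrt{mk}\int_{\mathcal E}e^{\ell(\theta)}d\theta\ge2\pi(1-e^{-K^2/2})e^{x^2/2}.\tag8$$

In the positive quadrant introduce coordinates $(w,q)$ by $\theta=xe^{-w/2}(1-q,q)$. Put $m(\theta)=e^w/(1-q)$ and $k(\theta)=e^w/q$. Then
$$\theta_1^2m(\theta)+\theta_0^2k(\theta)=x^2,\qquad\sqrt{m(\theta)k(\theta)}\,d\theta=\frac{x^2}2\,\frac{dw\,dq}{\sqrt{q(1-q)}}.\tag9$$
On $\mathcal E$ we have $|\theta_1/\theta_1^*-1|\le K/(x\sqrt{1-p})$ and $|\theta_0/\theta_0^*-1|\le K/(x\sqrt p)$. Both bounds are at most $K/\sqrt h$, which we take to be small. It follows that on $\mathcal E$
$$w=\log\nu+O(K/x),\qquad q=p+O(K/x),$$
$$\frac{m(\theta)}m=1+O\Big(\frac K{x\sqrt{1-p}}\Big),\qquad\frac{k(\theta)}k=1+O\Big(\frac K{x\sqrt p}\Big),\tag{10}$$
with absolute constants. Hence $\mathcal E$ lies in the nonrandom set $\Theta$ on which $w$ and $q$ are within $O(K/x)$ of $[\log t,\log t']$ and $[q',q'']$ respectively. Moreover, $\theta_1^2|m(\theta)-m|$ and $\theta_0^2|k(\theta)-k|$ are at most $C_1Kx$.

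Fix $\theta\in\Theta$ and define the nonrandom quantities
$$\bar m=[m(\theta)+C_1Kx/\theta_1^2],\qquad\bar k=[k(\theta)+C_1Kx/\theta_0^2],\qquad v^2=\theta_1^2\bar m+\theta_0^2\bar k=x^2+O(Kx).$$
On the event $\{\tau<\infty,\ \theta\in\mathcal E\}\in\mathcal A_\tau$ we have $m\le\bar m$, $k\le\bar k$, and
$$D=\theta_1^2(\bar m-m)+\theta_0^2(\bar k-k)\le4C_1Kx.$$
The unused observations are independent of $\mathcal A_\tau$. Also $\log\mathbb Qe^{sf}=s^2\mathbb Qf^2/2+O(|s|^3)$ and $\theta_i=O(x/\sqrt t)$. Therefore, on this event,
$$e^{\ell(\theta)}=e^{-v^2/2+o(1)}E\Big[\exp\Big\{\theta_1S_{\bar m}f-\theta_0S'_{\bar k}f+\frac D2(1-\mathbb Qf^2)\Big\}\,\Big|\,\mathcal A_\tau\Big].\tag{11}$$
Bounding the exponential by its supremum over $\mathcal F$ and applying Lemma 2.3, we get
$$E\big[e^{\ell(\theta)};\ \tau<\infty,\ \theta\in\mathcal E\big]\le(1+o(1))\sqrt{2\pi}\,x\Psi(x)e^{x^2/2}.$$
Integrate this over $\Theta$ against the measure in (9). By (8) and (10),
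$$P(\tau<\infty)\le\frac{1+O(K/\sqrt h)+o(1)}{1-e^{-K^2/2}}\;\kappa\Big(q'-\frac Cx,q''+\frac Cx\Big)Lx^3\Psi(x).$$
Choosing $K$ and then $h$ large gives (6).

In the conditional case, the part of $\theta_1S_{\bar m}-\theta_0S'_{\bar k}$ known at time $n_0$ has norm $O(1/x)$. Removing it changes $v^2$ by $O(x^{-2})$. Lemma 2.3 applies to the remaining part, so the proof is unchanged.

For (7) we may take $t'=et$ and, by symmetry, $p_n\le1/2$. At a crossing that is not regular we have $t\le m_n\le2et$ and $k_n\ge k_0=tx^2/(2h)$. Hence
$$\|\Delta_n\|\le\max_{t\le m\le2et}\frac{\|S_m\|}{\sqrt m}+\frac Vx,\qquad V=x\sqrt{et}\,\sup_{k\ge k_0}\frac{\|S'_k\|}k.$$
The variable $V$ is independent of $(S_m)$, and $P(V>u)\le Ce^{-cu^2}$ by (3).

Let $x/2\le y\le x$, and cover $[t,2et]$ by $O(y)$ intervals $[(1-1/y)\bar m,\bar m]$. In one such interval take $\theta=(y/\sqrt{\bar m},0)$, and stop at the first $m$ with $\|S_m\|>y\sqrt m$. Then $\ell(\theta)\ge(y^2-1)/2$ and $D\le y$. By (11) and Lemma 2.3, such an $m$ exists with probability at most $Cy\Psi(y)$. So the maximum above exceeds $y$ with probability at most $Cy^2\Psi(y)$.

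Now take $y=x-V/x$. By (4), the probability in question is at most
$$Cx^2\Psi(x)Ee^{2V}+P(V>x^2/2)\le Cx^2\Psi(x).$$
Theorem 3.1 is proved. □

## 4. Sequential lower bound

The design that attains (6) tries to keep the norms of the two centred sums equal.

**Definition 4.1.** *Let $\Gamma\subset[\gamma,1-\gamma]$ be finite and nonempty. Let $\hat q_n$ be a point of $\Gamma$ nearest to*
$$\frac{\|S'_{k_n}\|/k_n}{\|S_{m_n}\|/m_n+\|S'_{k_n}\|/k_n},$$
*or the least point of $\Gamma$ if this ratio is undefined. A design tracks $\Gamma$ at time $n$ if $\delta_{n+1}=1$ exactly when $m_n<[(n+1)\hat q_n]$.*

Suppose that a design tracks with $\hat q_i\in[q',q'']\subset[\gamma,1-\gamma]$ for $n'\le i<n$. Induction on $n$ gives
$$\min([nq'],\,m_{n'}+n-n')\le m_n\le\max([nq''],\,m_{n'}).$$
In particular,
$$[nq']\le m_n\le[nq'']\quad\text{if }n\ge n'/\gamma,\tag{12}$$
$$m_n=[nq]\quad\text{if }q'=q''=q\text{ and }\gamma(n-n')\ge|m_{n'}-qn'|.\tag{13}$$

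**Theorem 4.1.** *For $0<\gamma\le1/4$ and $\varepsilon>0$ there are $\eta,\zeta>0$, $C$ and $x_0$ with the following property. Let $x\ge x_0$, $t\ge e^x$ and $L=\log(t'/t)\ge C$. Let $\Gamma\subset[\gamma,1-\gamma]$ be a nonempty arithmetic progression with step $\eta/x$, and put*
$$\mu=\frac12Lx^2\Psi(x)\sum_{q\in\Gamma}\frac\eta{\sqrt{2\pi q(1-q)}}.$$
*For any independent Brownian motions $W,W'$ with $W(1)\overset d=W'(1)\overset d=G$ there is an event $E$, determined by their paths on $[0,t']$, such that*
$$P(E)\ge\frac{(1-\varepsilon)\mu}{1+C\mu}\tag{14}$$
*and the following holds. If $E$ occurs, if the design tracks $\Gamma$ for $t\le n<t'$, and if*
$$\|S_{[u]}-W(u)\|+\|S'_{[u]}-W'(u)\|\le\zeta\sqrt u/x,\qquad t\le u\le t',\tag{15}$$
*then $\|\Delta_n\|>x$ for some $n\in[t,t']$.*

*Proof.* It suffices to obtain (14) with $O(\varepsilon)$ in place of $\varepsilon$. The auxiliary constants are chosen in the order $\eta,J,K_0,K,\beta,\zeta$. Define the Gaussian counterparts of $\Delta_n$ and of the ratio in Definition 4.1:
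$$Z(w,q)=\sqrt{1-q}\,\frac{W(qe^w)}{\sqrt{qe^w}}-\sqrt q\,\frac{W'((1-q)e^w)}{\sqrt{(1-q)e^w}},\qquad r(m,k)=\frac{\|W'(k)\|/k}{\|W(m)\|/m+\|W'(k)\|/k}.$$

For each $q\in\Gamma$, place points with step $\eta/x^2$ in the interval $\log t+C_\gamma\le w\le\log t'-1$, where $C_\gamma$ is large. Group them into clusters of $J$ consecutive points. For a cluster with first point $(w,q)$ write
$$n=e^w,\qquad\nu=q(1-q)n,\qquad n^+=ne^{J\eta/x^2},\qquad Z_j=Z(w+j\eta/x^2,q),$$
$$\Pi(s)=[sqn,\,qn^+]\times[s(1-q)n,\,(1-q)n^+].$$
Call $\Pi(\gamma^3/3)$ the large box and $\Pi(1-2\beta)$ the small box. The event $E_c$ of the cluster $c$ consists of three conditions:

(a) $\max_{0\le j<J}\|Z_j\|>x+\varepsilon/x$;

(b) on the large box, $|r-q|\le K/x$ and $x/2\le\sqrt\nu\,(\|W(m)\|/m+\|W'(k)\|/k)\le2x$;

(c) on the small box, $|r-q|\le(1-\varepsilon)\eta/(2x)$.

Let $E$ be the union of all the $E_c$.

*Step 1: $E_c$ forces a crossing.* Assume (15). While $(m_i,k_i)$ lies in the large box, the ratio in Definition 4.1 differs from $r(m_i,k_i)$ by $O(x^{-2})$. So $|\hat q_i-q|\le K'/x$ there, with $K'=2K+2$. In the small box $\hat q_i=q$.

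By (12), $m_i,k_i\ge\gamma i-1$ for $i\ge\gamma^2n/2$. Hence the path is in the large box for $\gamma^2n/2\le i\le\gamma n$. By (12) again,
$$|m_i-qi|\le K'i/x+1$$
at $i=[\gamma n]$. This inequality keeps the path in the large box as long as $i\le(1-\beta)n$, so it persists up to that time by induction.

The path is then in the small box. By (13) it reaches $m_i=[qi]$ after $O(n/x)$ further steps, and it keeps this relation through the times $i=[ne^{j\eta/x^2}]$, $j<J$. At these times $\|\Delta_i\|\ge\|Z_j\|-C\zeta/x-o(1/x)$. For small $\zeta$, condition (a) gives a crossing.

*Step 2: the probability of $E_c$.* Put $Z=Z_0$ and $Y=n^{-1/2}(W(qn)+W'((1-q)n))$. These are independent copies of $G$. They are also independent of the bridges of $W,W'$ before the times $qn$, $(1-q)n$ and of the increments after these times. We have
$$\sqrt\nu\,\frac{W(m)}m=(1-q)Z+\sqrt{q(1-q)}\,Y+V_1(m),\qquad\sqrt\nu\,\frac{W'(k)}k=-qZ+\sqrt{q(1-q)}\,Y+V_0(k),\tag{16}$$
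where $V_1(m)=\sqrt\nu\,(W(m)/m-W(qn)/(qn))$ and $V_0$ is defined similarly.

For $m\le qn$ the process $V_1$ is a function of the bridge. For $qn\le m\le qn^+$ it is $O_P(1/x)$, given any $Z$ with $\|Z\|\le2x$. The same holds for $V_0$. Thus, given such a $Z$, the supremum of $\|V_0\|+\|V_1\|$ over the large box is $O_P(1)$. Its supremum over the small box tends to zero in probability as $x\to\infty$ and $\beta\to0$.

Let $f^*$ be the first function with $Zf^*\ge\|Z\|-x^{-2}$, and put $U=x(x-\|Z\|)$. For fixed $b,K_1>0$ consider two events:

- $Zf\ge x-K_1$ for some $f$ with $\mathbb Qf^2\le1-b$;
- $Zf,Zg\ge x-K_1$ for some $f,g$ with $\mathbb Q(f-g)^2\ge b$.

In the second case $(f+g)/2$ has variance at most $1-b/4$. By Gaussian concentration both events have probability $o(\Psi(x))$. This remains true if $b\to0$ and $K_1\to\infty$ slowly enough.

Condition on a value of $Z$ outside these events with $|U|\le K_0$. Then $\mathbb Qf^{*2}\to1$. The paths of $Y$ are bounded and uniformly continuous, so for bounded $s$
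$$\|Z+sY\|=\|Z\|+sYf^*+o_P(1).$$
Here and below the estimates are uniform in $q$ and in the conditioning value. By (16),
$$x(r-q)=-\sqrt{q(1-q)}\,Yf^*+O(\|V_0\|+\|V_1\|)+o_P(1).\tag{17}$$
For fixed $q$, the process $Z(\cdot,q)$ is an Ornstein–Uhlenbeck process with correlation $e^{-|w-w'|/2}$. Hence
$$x(Z_jf^*-x)=-U+B(j\eta)-j\eta/2+o_P(1),\tag{18}$$
where $B$ is a standard real Brownian motion independent of $Y$.

Put $M=\max_{0\le j<J}(B(j\eta)-j\eta/2)$ and let $\mathcal N$ be standard normal. By (16)–(18),
$$P(E_c\mid Z)\ge P(M>U+2\varepsilon\mid Z)\,P\Big(\sqrt{q(1-q)}\,|\mathcal N|\le\frac{(1-2\varepsilon)\eta}2\Big)-\varepsilon',$$
where $\varepsilon'$ is as small as we please once $K$ is large, $\beta$ is small and $x$ is large.

We now integrate over $Z$. By Lemma 2.1(b), $P(U<u)\sim e^u\Psi(x)$. Further,
$$\int_{-\infty}^\infty e^uP(M>u+2\varepsilon)\,du=e^{-2\varepsilon}Ee^M.$$
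The classical evaluation of Pickands' constant for Brownian motion [13, Section 12.2] says that $\lim_{\eta\to0}\lim_{J\to\infty}Ee^M/(J\eta)=1/2$. So for small $\eta$, large $J$ and large $K_0$,
$$P(E_c)\ge(1-O(\varepsilon))\,\Psi(x)\,\frac{J\eta}2\,\frac\eta{\sqrt{2\pi q(1-q)}}.$$
For each $q$ there are at least $(1-\varepsilon)Lx^2/(J\eta)$ clusters. Therefore
$$\sum_cP(E_c)\ge(1-O(\varepsilon))\mu.\tag{19}$$

*Step 3: pairs of clusters.* The values of $Z$ at $(w,q)$ and $(w',q')$ are distributed as $G$ and $\rho G+\sqrt{1-\rho^2}\,G'$, where $G'$ is an independent copy of $G$. The definition of $Z$ gives
$$1-\rho\ge c\min(1,|w-w'|+|q-q'|),\qquad0\le\rho\le Ce^{-|w-w'|/2}.$$
Let $P_2$ be the probability that both norms exceed $x$. If they do, and $\|G\|\le x+(1-\rho)x/2$, then $\|G'\|\ge x\sqrt{(1-\rho)/8}$. So by (4)
$$P_2\le C\Psi(x)\exp(-cx^2(1-\rho)).\tag{20}$$
If $|w-w'|\ge5\log x$, then $\rho\le x^{-2}$. Splitting at $\|G\|=2x$ gives
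$$P_2\le\Psi(2x)+\Psi(x)\Psi(x-2/x)\le C\Psi(x)^2.\tag{21}$$

Fix a cluster and sum (20) over pairs with one point inside it, the other outside, and $|w-w'|<5\log x$. For $q'=q$ there are at most $2d$ pairs that are $d$ steps apart. Their total is at most $C_\eta\Psi(x)$, with $C_\eta$ independent of $J$ for large $x$. For $q'\ne q$ there are $O(x^3\log x)$ pairs, each contributing at most $C\Psi(x)e^{-c\eta x}$.

The number of clusters is at most $C_\eta\mu/(J\Psi(x))$. Using (21) for the remaining pairs, we obtain
$$\sum_{c\ne c'}P(E_c\cap E_{c'})\le C_\eta\mu/J+C\mu^2.$$
Take $J$ so large that $C_\eta/J\le\varepsilon$. The Cauchy–Schwarz inequality $P(E)\ge(\sum_cP(E_c))^2/\sum_{c,c'}P(E_c\cap E_{c'})$ and (19) now give (14). Theorem 4.1 is proved. □

**Remark 4.1.** Apply (20), (21) and the same second moment bound to a grid of step $x^{-2}$ in both $w$ and $q\in[1/4,3/4]$. This shows that $\|Z\|$ exceeds $x$ somewhere on the grid with probability at least $c\min(1,Lx^4\Psi(x))$. So (6) cannot be obtained by bounding the field over all pairs of sample sizes. The fact that a design does not see the future saves a factor $x$.

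## 5. Sequential Darling–Erdős theorem and integral test

**Theorem 5.1.** *Let $\mathcal F$ satisfy the assumptions of Section 1. If $x_N\to\infty$ and $x_N^3\Psi(x_N)\log N\to\lambda\in[0,\infty]$, then (2) holds, the supremum being taken over all predictable designs.*

*Proof.* By monotonicity it is enough to treat $0<\lambda<\infty$. Then $x=x_N$ satisfies $x^2\sim2\log\log N$. Fix a large integer $b$ and put $n_j=[N^{j/b}]$.

We begin with the upper bound. By (3), a crossing with $\nu_n$ in a given dyadic interval has probability at most $Ce^{-cx^2}$. Hence, for small $\alpha>0$, crossings with $\nu_n\le\exp((\log N)^\alpha)$ have probability $o(1)$. Above this value Theorem 3.1 applies.

By (7), the crossings that are not regular have probability $O(1/x)$. By (6), the regular crossings with $\nu_n\le n_1\log N$ have probability at most $(1+\varepsilon)\kappa\lambda/b+o(1)$. Those with $\nu_n$ in one of the intervals $[n_j/x^2,n_j\log N]$ have probability $o(1)$.

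For $1\le j<b$, let $F_j$ be the event of a regular crossing with $n_j\log N\le\nu_n\le n_{j+1}/x^2$. At such a crossing $n\le x^2\nu_n\le n_{j+1}$, so $F_j\in\mathcal A_{n_{j+1}}$. By (3) and the conditional form of (6),
$$P(F_j\mid\mathcal A_{n_j})\le(1+\varepsilon)\kappa\lambda/b+o(1)$$
outside an event of probability $o(1)$. Thus, uniformly over designs, the probability of no crossing is at least
$$\big(1-(1+\varepsilon)\kappa\lambda/b\big)^{b-1}-(1+\varepsilon)\kappa\lambda/b-o(1).$$
Let $b\to\infty$ and $\varepsilon\to0$.

For the lower bound, track at all times a maximal progression $\Gamma\subset[\gamma,1-\gamma]$ with step $\eta/x$. Take $W,W'$ from Lemma 2.2. For $1\le j<b$, form $W_j,W_j'$ by replacing the increments of $W,W'$ on $[0,n_j]$ with fresh independent ones.

Apply Theorem 4.1 to $W_j,W'_j$ with $[t,t']=[n_j\log N,n_{j+1}]$. The resulting events are independent, and for each of them $\mu\to\mu_0=\kappa(\gamma,1-\gamma)\lambda/b$. The replacement changes the paths by $O_P(\sqrt{n_j})=o_P(\sqrt t/x)$. So, by Lemma 2.2, condition (15) holds for all $j$ with probability tending to one. The crossing probability is therefore at least
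$$1-\Big(1-\frac{(1-\varepsilon)\mu_0}{1+C\mu_0}\Big)^{b-1}-o(1).$$
Let $b\to\infty$, and then $\varepsilon,\gamma\to0$. Theorem 5.1 is proved. □

**Corollary 5.1.** *Let $x_N\to\infty$. Suppose that the probability of $\{\max_{n\le N}\|\Delta_n\|>x_N\}$ stays bounded away from zero for independent pairs satisfying $\mathcal H$ with $P(A_k)=p\in(0,1)$. Then its supremum over predictable designs tends to one.*

*Proof.* For independent pairs $p_n\to p$ a.s., so (6) can be used with an arbitrarily short interval around $p$. Small values of $\nu_n$ are handled as above. It follows that the probability tends to zero along any subsequence on which $x_N^3\Psi(x_N)\log N$ is bounded. Hence $\lambda=\infty$. □

Thus critical values that give a fixed positive level in the model of [2] give worst-case size one in the limit.

We turn to almost sure behaviour. Fix $p\in(0,1)$ and a nonincreasing function $\omega$ with $1/t\le\omega(t)\le1$. Let $\mathfrak D(p,\omega)$ be the class of predictable designs for which $\nu_n\to\infty$ and $p_n-p=O(\omega(n))$ a.s. For $\omega\equiv1$ the only requirement is that both labels occur infinitely often.

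**Theorem 5.2.** *Let $\mathcal F$ satisfy the assumptions of Section 1, let $\varphi$ be nondecreasing with $\varphi(t)\to\infty$, and put*
$$\mathcal I=\int^\infty\big(1+\omega(t)\varphi(t)\big)\,\varphi(t)^2\,\Psi(\varphi(t))\,\frac{dt}t.$$
*If $\mathcal I<\infty$, then for every design in $\mathfrak D(p,\omega)$, almost surely $\|\Delta_n\|\le\varphi(\nu_n)$ for all large $n$. If $\mathcal I=\infty$, then for some design in $\mathfrak D(p,\omega)$, almost surely $\|\Delta_n\|>\varphi(n)\ge\varphi(\nu_n)$ for infinitely many $n$.*

*Proof.* The function $H=(1+\omega\varphi)\varphi^2\Psi(\varphi)$ is eventually nonincreasing.

Let $\mathcal I<\infty$. Apply Theorem 3.1 with $[t,t']=[e^i,e^{i+1}]$, with $x=\min(\varphi(e^i),2\sqrt{\log i})$, and with $q',q''=p\mp s\,\omega(e^i)$ for a fixed integer $s$. The sum of the bounds (6) and (7) is at most $C_sH(e^i)+i^{-2+o(1)}$, which is summable. Since $\omega(n)\le\omega(\nu_n)$ and $s$ is arbitrary, the Borel–Cantelli lemma gives the first assertion.

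Let $\mathcal I=\infty$. Take $\gamma=\min(p,1-p)/4$ and $\varepsilon=1/2$ in Theorem 4.1. Put $n_j=[\exp(2^j)]$ and $x_j=\varphi(n_{j+2})$. For large $j$ and $n_j\le n<n_{j+1}$, track
$$\Gamma_j=\{q\in p+(\eta/x_j)\mathbb Z:\ |q-p|\le\gamma\,\omega(n_{j+2})\}.$$
Applying (12) from time $n_{j-1}$, we get $|p_n-p|\le\omega(n_{j+1})+1/n\le2\omega(n)$ for these $n$. So the design belongs to $\mathfrak D(p,\omega)$.

Define $W_j,W_j'$ as in the proof of Theorem 5.1, and take $[t,t']=[n_j^{3/2},n_{j+1}]$. Since $|\Gamma_j|\ge c(1+\omega(n_{j+2})x_j)$, we have $\mu_j\ge c\,2^jH(n_{j+2})$. The series $\sum2^jH(n_{j+2})$ diverges by condensation. Its terms with $x_j^2>4j$ have a finite sum, and we discard these indices.

For the remaining large $j$, Theorem 4.1 applies. The events it supplies are independent, and their probabilities have infinite sum by (14). So infinitely many of them occur a.s. The replaced increments have norm at most $n_j^{3/5}$ for all large $j$ a.s. Together with Lemma 2.2 and $x_j^2\le4j$, this shows that (15) holds for all large remaining $j$ a.s. Each such event then gives an $n\in[n_j,n_{j+1}]$ with $\|\Delta_n\|>x_j\ge\varphi(n)$. Theorem 5.2 is proved. □

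**Corollary 5.2.** *If $\omega(t)\sqrt{\log\log t}$ is bounded, then $\mathcal I$ converges together with $\int^\infty\varphi^2\Psi(\varphi)\,dt/t$. If $\omega(t)\sqrt{\log\log t}\to\infty$, then some upper function for independent pairs with $P(A_k)=p$ is exceeded infinitely often by a design in $\mathfrak D(p,\omega)$.*

*Proof.* The set where $\varphi^2>4\log\log t$ makes a finite contribution to both integrals. This gives the first claim.

For the second, $b_j=\omega(n_{j+1})\sqrt j\to\infty$. Choose a nonincreasing summable sequence $a_j\ge j^{-2}$ with $\sum a_jb_j=\infty$. On $[n_j,n_{j+1})$ define $\varphi$ by $2^j\varphi^2\Psi(\varphi)=a_j$. Then $\varphi$ is nondecreasing and of order $\sqrt j$ there. So $\int^\infty\varphi^2\Psi(\varphi)\,dt/t<\infty$ and $\mathcal I=\infty$. Independent pairs belong to $\mathfrak D(p,t^{-1/3})$, and Theorem 5.2 applies to both classes. □

**Remark 5.1.** Write $l_2=\log\log N$ and $l_3=\log l_2$. For a single function of variance one, $\Psi(x)\sim\sqrt{2/\pi}\,x^{-1}e^{-x^2/2}$, and Theorem 5.1 reads
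$$\inf_{\text{designs}}P\Big(\max_{n\le N}\|\Delta_n\|^2\le2l_2+2l_3+2y\Big)\to\exp(-e^{-y}).$$
The classical centring of [4] is $2l_2+l_3-\log\pi$.

For continuous $\mathbb Q$ on the line and the class of doubled indicators of rational half-lines, $\|\Delta_n\|$ is twice the normalized two-sample Kolmogorov–Smirnov statistic. Here $\Psi(x)\sim2e^{-x^2/2}$, and the worst-case centring is $2l_2+3l_3+\log4\pi$. The function $(2\log\log t+c\log\log\log t)^{1/2}$ is an upper function for all designs with $\nu_n\to\infty$ exactly when $c>5$. Chung's test [5] gives $c>4$ for one sample.

**Remark 5.2.** In [2] the events have a common probability. Tossing one fair coin at the start, and replacing all $A_k$ by their complements if it falls heads, gives $P(A_k)=1/2$ for all $k$ and does not change $\|\Delta_n\|$ or $\nu_n$. So Theorem 5.1, and Theorem 5.2 with $\omega\equiv1$, remain true when the events are required to have common probability $1/2$.
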